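# SHARP LOSS WEIGHTS FOR MOMENT RECOVERY IN DIFFUSION REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model can be accurate in Kullback–Leibler divergence and still have the wrong variance. We determine how the score-matching loss must weight noise levels to exclude this. For the $p$th moment, the critical weight at Ornstein–Uhlenbeck time $t$ is
$$\lambda_p(t)=\{(1+t)e^t\}^{p/2}.$$
Under any weight of smaller order, no procedure can recover the $p$th moment from a score with vanishing risk. For the variance, this rules out likelihood weighting, flow matching and clean-data prediction. At the critical weight, we give a clipping rule for sampler increments that uses no information about the target. Up to vanishing numerical terms, its output satisfies $W_p^p\le C(\sqrt{BL}+L)$, where $L$ is the weighted score risk and $B$ bounds the target's $p$th moment. The target needs no other property, and the fitted score may be any measurable function. A lower bound matches the dependence on $B$ and $L$. For conditional variance, we obtain guarantees on arbitrary covariate spaces without radius selection or validation data.

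## 1 INTRODUCTION

Conditional diffusion regression reports predictive uncertainty through moments of generated responses (Han et al., 2022). Its sampling theory mainly bounds the KL divergence from the target to the model (Chen et al., 2023; Benton et al., 2024). Anonymous (2027) showed that this divergence does not control the conditional variance. That paper also found the minimax error $B^{2/q}(\kappa+M^{-1})^{(q-2)/q}$ from $M$ model samples, given a $q$th-moment bound $B$ and a KL bound $\kappa$. Its estimator clips at a radius computed from $B$ and $\kappa$. When these are unknown, the radius is selected with held-out responses, and the guarantee covers scalar covariates.

This leaves a more basic question: which training losses, when small, force the moments to be right? Common diffusion objectives differ in how they weight noise levels (Kingma & Gao, 2023), and KL corresponds to only one weight. A diffusion sampler also produces a whole path, which an estimator based on endpoints discards.

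Existing Wasserstein guarantees use additional structure. They assume Lipschitz-type conditions on the fitted score (Kwon et al., 2022), relaxed forms of log-concavity (Gentiloni-Silveri & Ocello, 2025), or compact support and bounded networks (Oko et al., 2023). Chakraborty et al. (2026) allow heavy tails but truncate the output at a prescribed radius. Zhou (2026) shows that discretized samplers can have diverging moments despite small score error, and restores convergence when a bounded set containing the data is known. Giapitzakis et al. (2026) study what an approximate score determines about bounded statistics.

We answer the question for every $p\ge1$ and every target with a finite $p$th moment. Weights at least of order $\lambda_p$ suffice for $W_p$ convergence, and weights of smaller order fail for every procedure (Theorem 3). The positive half follows from a transport inequality with a matching lower bound (Theorems 1 and 2). For conditional variance, one estimator attains the rate of Anonymous (2027) in mean absolute error without knowing $B$, $\kappa$ or $q$, at the additive cost of the critically weighted risk (Theorem 4). Although the weight grows exponentially, the statistical part of this cost matches the same rate up to logarithms under empirical risk minimization (Corollary 1).

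The construction uses the fact that increments of the true noising path are Gaussian with known variances, whatever the target is. Increments can therefore be clipped without knowing the target's tails, while endpoints cannot. The analysis builds on the dyadic treatment of noise levels in Oko et al. (2023), multiscale transport bounds (Fournier & Guillin, 2015), simultaneous maximal coupling (Goldstein, 1979) and conformal ranks (Vovk et al., 2005). Our inequality has the same form as the entropy bound of Bolley & Villani (2005), which requires exponential moments.

## 2 Conditional Diffusion and the Rank-Clipped Sampler

The response $Y_0$ lies in $\mathbb R^d$, and the covariate $X$ lies in a standard Borel space. We condition on the fitted model and on $X=x$, and suppress $x$ until Section 4.2. The conditional law of $Y_0$ is $P_0$. Write
$$m_1=\mathbb E|Y_0|,\qquad B_s=d^{s/2}+\mathbb E|Y_0|^s .$$
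Throughout, $\xi$ is standard Gaussian, and $\lesssim$ hides constants that depend only on the moment orders $p$ and $q$.

### 2.1 OU Model and Weighted Score Risk

The OU process has marginals $Y_t\overset d=e^{-t/2}Y_0+\sqrt{1-e^{-t}}\,\xi$ and score $s^\star(t,\cdot)$. A grid is given by integers $J_0\ge0$ and $J,\nu\ge1$. Set
$$N=\nu(J_0+J),\quad \sigma_k=2^{k/\nu-J_0},\quad t_k=\log(1+\sigma_k^2),\quad T=t_N,\quad h=4^{1/\nu}-1\asymp1/\nu .$$
There are $\nu$ steps in each octave of noise levels. The rescaled state $V_k=e^{t_k/2}Y_{t_k}$ equals $Y_0$ plus an independent Brownian motion at time $\sigma_k^2$. Its denoiser is
$$D_k(v)=\mathbb E[Y_0\mid V_k=v]=v+\sigma_k^2e^{-t_k/2}s^\star(t_k,e^{-t_k/2}v).$$
A measurable fitted score $\widehat s$ defines $\widehat D_k$ by the same formula.

A *weight* is a function $\lambda\ge0$ on $[0,\infty)$ that is bounded on bounded intervals. With $\omega_k=h(1-e^{-t_k})$, its score risk is
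$$\mathcal R_\lambda=\sum_{k=1}^N\omega_k\lambda(t_k)\,\mathbb E|(\widehat s-s^\star)(t_k,Y_{t_k})|^2=\sum_{k=1}^N\frac{h\lambda(t_k)}{\sigma_k^2}\,\mathbb E|(\widehat D_k-D_k)(V_k)|^2. \tag{1}$$
Since $t_k-t_{k-1}\le\omega_k\le(1+h)(t_k-t_{k-1})$, this is a Riemann sum for the weighted excess denoising loss. We write $\mathcal R_\lambda(\widehat s;P_0)$ when the arguments matter, and $\mathcal R_1$ when $\lambda\equiv1$.

### 2.2 Sampling and Rank Clipping

We use the DDPM recursion (Ho et al., 2020), which freezes the denoiser on each step:
$$V_N\sim\mathcal N(0,\sigma_N^2I),\qquad V_{k-1}=\frac{V_k+h\widehat D_k(V_k)+\sigma_k\sqrt h\,\xi_k}{1+h}. \tag{2}$$
Let $\mathsf Q$ be its path law, and let $\mathsf P$ be the true law of $(Y_0,V_0,\dots,V_N)$. For any path, define checkpoints and increments by
$$Z_0=V_0,\qquad Z_j=V_{\nu(J_0+j)}\ \ (1\le j\le J),\qquad Z_{J+1}=0,\qquad \Delta_j=Z_j-Z_{j+1}.$$
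The endpoint is $V_0=\sum_{j=0}^J\Delta_j$.

Draw $M$ independent pilot paths from $\mathsf Q$, with increments $\Delta_j^{(i)}$. For a fresh path, define the rank and the radius function
$$u_j=\frac{1+\#\{i:|\Delta_j^{(i)}|\ge|\Delta_j|\}}{M+1},\qquad r_j(u)=2^{j+1}\Big(\sqrt d+4\sqrt{p\,\{j+1+\log(1/u)\}}\Big). \tag{3}$$
Let $\widehat\Delta_j$ be the projection of $\Delta_j$ onto the centered ball of radius $r_j(u_j)$. The output is
$$\widehat Y=\sum_{j=0}^J\widehat\Delta_j,$$
and $\widehat Q$ denotes its law given the pilot. An increment is shortened only if the pilot shows that its size occurs far more often than a Gaussian law allows.

For $d=1$ and $p=2$, the variance estimator $\widehat v$ is the unbiased sample variance of $M\ge2$ fresh outputs, minus $\sigma_0^2$.

## 3 From Weighted Score Risk to Conditional KL

### 3.1 A Multiscale KL Bound

The usual initialization error is of order $e^{-T}$, which does not vanish after multiplication by $\lambda_2(T)$. We therefore compare the sampler with a slightly reweighted true path. Put
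$$b=\exp\{-\sigma_N^2/(40m_1^2)\},\qquad \mathcal D_p=d\,\{J_0+\lambda_p(T)\}/\nu,$$
with $b=0$ if $m_1=0$.

**Proposition 1** (Multiscale KL bound). *Suppose $\sigma_N\ge15m_1$. There is a probability law $\widetilde{\mathsf P}\le4\mathsf P$ with $\mathrm{TV}(\widetilde{\mathsf P},\mathsf P)\lesssim m_1/\sigma_N$, under which the law of $V_N$ is at most $2\,\mathcal N(0,\sigma_N^2I)$. Let $K_j$ be $\mathrm{KL}(\widetilde{\mathsf P}\|\mathsf Q)$ restricted to $(Z_j,\dots,Z_J)$. Then*
$$K_0\lesssim\mathcal R_1+\frac{d(J_0+J)}\nu+b,\qquad \sum_{j=0}^J\{4^j(j+1)\}^{p/2}K_j\lesssim\mathcal R_{\lambda_p}+\mathcal D_p+\lambda_p(T)\,b. \tag{4}$$
*For $p=2$, one may replace $\mathcal D_2$ by $(dJ_0+J\,\mathbb E|Y_0|^2)/\nu$.*

Proof in Appendix A.1.

We call a sequence of grids *refining* if $J_0,J\to\infty$ and $\mathcal D_p\to0$.

### 3.2 Why Smaller Weights Do Not Control Moments

A component of mass $\varepsilon=a^{-p}$ at distance $a$ changes the $p$th moment by a constant. It is hidden by the Gaussian tail of the bulk until the noise level falls to $\sigma\asymp a/\sqrt{\log a}$. Its contribution to the risk is therefore about $\varepsilon$ times the weight at that level. To register it, the weight must be of order $a^p\asymp(\sigma^2\log\sigma)^{p/2}$, which is $\lambda_p$. The next result makes this precise.

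**Proposition 2** (Hidden distant mass). *Fix $0\le\theta<\theta'$ and a refining sequence. For large $a$ there are laws $P^{\theta,a}$ and $P^{\theta',a}$ with smooth positive densities and Gaussian tails, where $P^{0,a}=\mathcal N(0,I)$, such that the following hold as $a\to\infty$.*

1. *Their $p$th moments tend to $\mathbb E|\xi|^p+\theta$ and $\mathbb E|\xi|^p+\theta'$. The laws are centered if $p\ge2$.*
2. *$\liminf W_p^p(P^{\theta,a},P^{\theta',a})\ge2^{-p}(\theta'-\theta)$.*
3. *For the exact score $s^{\theta',a}$ of $P^{\theta',a}$,*
$$\limsup_{a\to\infty}\lim_{\rm grid}\mathcal R_{\lambda_p}(s^{\theta',a};P^{\theta,a})\lesssim\frac{(\theta'-\theta)^2}{\theta'},\qquad \lim_{a\to\infty}\lim_{\rm grid}\mathcal R_1(s^{\theta',a};P^{\theta,a})=0 .$$

Proof in Appendix A.2.

This refines the distant-mixture example of Anonymous (2027) by locating the noise level at which the extra mass becomes visible.

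## 4 Moment Recovery and Conditional-Variance Estimation

### 4.1 Sharp Transport Bounds and the Critical Weight

**Theorem 1** (Transport upper bound). *Let $p\ge1$, $B_p<\infty$ and $\sigma_N\ge15m_1$. Set*
$$\mathcal E=d^{p/2}\{\mathcal R_{\lambda_p}+\mathcal D_p+\lambda_p(T)b\},\qquad \iota=\inf_{r>0}\big\{\mathbb E[|Y_0|^p;|Y_0|>r]+r^pm_1/\sigma_N\big\}.$$
*For every measurable fitted score, with expectation over the pilot,*
$$\mathbb E\,W_p^p(P_0,\widehat Q)\lesssim\sqrt{B_p\,\mathcal E}+\mathcal E+M^{-p/2}+(d\sigma_0^2)^{p/2}+\iota. \tag{5}$$

Proof in Appendix B.2.

Only $\mathcal R_{\lambda_p}$ depends on the fitted score. Every other error term vanishes along a refining sequence as $M\to\infty$.

For the lower bounds, a *procedure* is any possibly randomized map from the grid and the entire fitted score to a law or a number. Its computational cost is unrestricted, so it can simulate any sampler.

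**Theorem 2** (Minimax lower bound). *Let $B\ge4\mathbb E|\xi|^p$ and $0<L\le B$. On all sufficiently late grids of a refining sequence,*
$$\inf_{\mathcal A}\ \sup\Big\{\mathbb E\,W_p^p\big(P_0,\mathcal A(\widehat s)\big):\ \mathbb E|Y_0|^p\le B,\ \mathcal R_{\lambda_p}(\widehat s;P_0)\le L\Big\}\gtrsim\sqrt{BL},$$
*where the infimum is over procedures that may depend on $B$ and $L$.*

Proof in Appendix B.3.

In fixed dimension, rank clipping therefore matches the best procedure that knows both budgets.

**Theorem 3** (Critical weight). *Fix $p\ge1$, $d\ge1$, a weight $\lambda$ and a refining sequence.*

*(a) Suppose $\lambda\ge c\lambda_p$ for some $c>0$. For every target with a finite $p$th moment and every sequence of scores with $\mathcal R_\lambda\to0$, rank clipping with $M\to\infty$ gives $\mathbb E\,W_p^p(P_0,\widehat Q)\to0$.*

*(b) Suppose $\lambda(t)/\lambda_p(t)\to0$ as $t\to\infty$. For every real-valued procedure there are a smooth target with Gaussian tails and a sequence of scores with $\mathcal R_\lambda\to0$ along which the output does not converge in probability to $\mathbb E|Y_0|^p$. In particular, no procedure is consistent in $W_p$. For $p=2$ and $d=1$, the same holds for the variance.*

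Proof in Appendix B.3.

Among continuous positive weights for which $\lambda/\lambda_p$ has a limit in $[0,\infty]$, vanishing risk thus determines the $p$th moment if and only if that limit is nonzero. Changing variables in (1) places the standard objectives as follows.

| Objective | Order of $\lambda(t)$ as $t\to\infty$ | Part (b) applies to |
|---|---|---|
| Likelihood weighting, or noise prediction uniform in $t$ | $1$ | every $p\ge1$ |
| Linear flow matching (Lipman et al., 2023), or cosine $v$-prediction (Salimans & Ho, 2022) | $e^{t/2}$ | every $p\ge1$ |
| Clean-data or $v$-prediction uniform in $t$ | $e^t$ | every $p\ge2$ |

The last row misses the variance threshold only by the factor $1+t$.

### 4.2 Conditional Variance without Radius Selection

Let $d=1$, $p=2$, $2<q\le4$ and $\gamma=(q-2)/q$. The target is $v_0=\operatorname{Var}(Y_0\mid X=x)$.

**Theorem 4** (Adaptive variance bound). *Set*
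$$\kappa=\mathcal R_1+\frac{J_0+J}\nu,\qquad L=\mathcal R_{\lambda_2}+B_q\frac{J_0+J}\nu .$$
*For every grid and every measurable fitted score,*
$$\mathbb E|\widehat v-v_0|\lesssim\min\big\{B_q^{2/q}\kappa^\gamma,\sqrt{B_qL}\big\}+L+B_q^{2/q}M^{-\gamma}+B_q\sigma_N^{-\gamma}. \tag{6}$$
*The same bound holds for $\mathbb E|\widehat v(X)-v_0(X)|$ at an independent covariate, with $B_q$, $\kappa$ and $L$ replaced by their averages over $X$.*

Proof in Appendix B.4.

The first branch is the rate that Anonymous (2027) attains with a radius computed from known budgets. Theorem 3(b) shows that the additional term $L$ cannot be dropped.

The second branch can be polynomially smaller. Suppose the squared score error at each grid time is at most $\eta^2e^{-t}$, which at high noise means a mean-square denoising error $O(\eta^2)$. The score contribution in the first branch is then $O(\eta^{2\gamma})$, with $2\gamma<1$ for $q<4$. In the second branch it is $O(T\eta)$. The square root is optimal, because the exact score of $\mathcal N(0,1+\eta)$ has $\mathcal R_{\lambda_2}\lesssim\eta^2$ for the target $\mathcal N(0,1)$.

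### 4.3 Learning the Critical Risk

Multiplying a standard generalization bound by $\lambda_2(T)$ would cost a factor exponential in $T$. We show that this factor does not arise.

Take $n\ge2$ i.i.d. observations $(X_i,Y_i)$, and let $B=1+\mathbb E|Y|^q$ be the unconditional moment. Use $J_0=0$, $J=\lceil\log_2n\rceil$, $\nu=n$, $M\ge n$ and $\ell=8\log(n\sigma_N)$. For the $j$th octave $I_j=\{k:2^{j-1}<\sigma_k\le2^j\}$, let $\mathcal F_j$ be a finite class of denoisers $f=(f_k)_{k\in I_j}$ with $|f_k(v,x)-v|\le\sigma_k\sqrt\ell$. This condition bounds the predicted noise and involves no property of the target. Fit each octave by minimizing $\sum_i\mathcal L_f(X_i,Y_i)$, where
$$\mathcal L_f(x,y)=\frac1\nu\sum_{k\in I_j}\mathbb E_\xi\{f_k(y+\sigma_k\xi,x)-y\}^2 .$$
Let $\varepsilon_n=\max_j\log(e|\mathcal F_j|)/n$. Let $\mathcal R^*_\lambda$ be the smallest covariate-averaged risk in $\prod_j\mathcal F_j$.

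**Corollary 1** (End-to-end adaptive bound). *If $\varepsilon_n\le1$, then, averaging also over the training data,*
$$\mathbb E\min\big\{|\widehat v(X)-v_0(X)|,\ \varepsilon_n^{-2/q}\big\}\lesssim B(\log n)^4(\mathcal R_1^*+\varepsilon_n)^\gamma+\mathcal R^*_{\lambda_2}.$$

Proof in Appendix C.

Neither training nor sampling uses $B$, $q$ or the approximation errors. The cap diverges as $\varepsilon_n\to0$. It accounts for rare covariates, where the data do not constrain a general class.

## 5 Conclusion

The weight $\{(1+t)e^t\}^{p/2}$ separates score-matching losses that determine $p$th moments from those that do not. At this weight, clipping increments by their ranks gives minimax transport error under a $p$th moment alone. It also removes radius selection from conditional-variance estimation.

The threshold concerns growing horizons, since all continuous positive weights are equivalent on a fixed one. Theorem 3(b) concerns procedures that are given neither budgets nor target data. We have not shown that the dimension factor in (5) is sharp. Theorem 4 bounds absolute error using uncentered moments, whereas the pointwise result of Anonymous (2027) bounds RMSE using pairwise moments. Corollary 1 assumes exact minimization and exact averaging over the training noise, and we report no experiments.

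## A Weighted KL Bounds and the Counterexample

### A.1 Proof of the Multiscale KL Bound

**The reference law.** Let $\varphi$ be the density of $\mathcal N(0,\sigma_N^2I)$, and let $p_N$ be the true density of $V_N$. The event $\{|Y_0|\le10m_1\}$ has probability at least $0.9$. The conditional mean $c$ of $Y_0$ on this event satisfies $|c|\le m_1/0.9$. By Jensen's inequality,
$$\frac{p_N(v)}{\varphi(v)}=\mathbb E\exp\Big\{\frac{v\cdot Y_0}{\sigma_N^2}-\frac{|Y_0|^2}{2\sigma_N^2}\Big\}\ge0.9\exp\Big\{\frac{v\cdot c}{\sigma_N^2}-\frac{50}{225}\Big\}.$$
The right side is at least $1/2$ on $\Gamma=\{v:v\cdot c\ge-\sigma_N^2/4\}$, and $\varphi(\Gamma^c)\le b\le1/2$.

Define $\widetilde{\mathsf P}$ by drawing $V_N$ from $\varphi(\cdot\mid\Gamma)$ and the other variables from $\mathsf P(\cdot\mid V_N)$. Both domination claims follow. Moreover,
$$\mathrm{TV}(\widetilde{\mathsf P},\mathsf P)\le b+\mathrm{TV}(\varphi,p_N)\lesssim m_1/\sigma_N .$$

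**One step.** We follow the information-theoretic calculation of Reeves & Pfister (2025). Let $\mathfrak m_k=\mathbb E|Y_0-D_k(V_k)|^2$. This sequence is nondecreasing, and $\mathfrak m_k\le d\sigma_k^2$. By the Brownian bridge formula, the true transition is (2) with $Y_0$ in place of $\widehat D_k(V_k)$. Given $V_k$, it is a Gaussian observation of $Y_0$ with signal-to-noise ratio $h/\sigma_k^2$. The $\mathsf P$-averaged KL divergence from the true kernel to the sampler kernel is therefore
$$c_k=\frac h{2\sigma_k^2}\mathbb E|Y_0-\widehat D_k(V_k)|^2-I(Y_0;V_{k-1}\mid V_k).$$
For a square-integrable input, mutual information in a Gaussian channel is half the integral of the minimum mean-square error over the signal-to-noise ratio (Guo et al., 2005). Apply this to the posterior given $V_k$, which has all moments. Since the error decreases with that ratio, $I(Y_0;V_{k-1}\mid V_k)\ge h\,\mathfrak m_{k-1}/(2\sigma_k^2)$. Hence
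$$c_k\le\frac h{2\sigma_k^2}\big\{\mathbb E|(\widehat D_k-D_k)(V_k)|^2+\mathfrak m_k-\mathfrak m_{k-1}\big\}. \tag{7}$$

**Summation.** The chain rule, data processing and $\widetilde{\mathsf P}\le4\mathsf P$ give
$$K_0\le2b+4\sum_kc_k,\qquad K_j\le2b+4\sum_{k:\sigma_k>2^j}c_k\quad(j\ge1).$$
The coefficients $\{4^j(j+1)\}^{p/2}$ grow geometrically. The weighted sum in (4) is thus $\lesssim\lambda_p(T)b+\sum_k\lambda_p(t_k)c_k$.

The first term of (7) produces the score risks. For the second, $\sum\sigma_k^{-2}(\mathfrak m_k-\mathfrak m_{k-1})\le4d$ within each octave. Summing over octaves gives $d(J_0+J)/\nu$ without weights and $\mathcal D_p$ with weights. For $p=2$ and $\sigma_k>1$, use instead $\lambda_2(t_k)/\sigma_k^2\lesssim J$ and $\mathfrak m_N\le\mathbb E|Y_0|^2$. ∎

### A.2 Proof of Proposition 2

We give the construction for $d=1$. For $d>1$, append independent standard Gaussian coordinates, which changes none of the arguments.

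**Construction.** Put $\varepsilon=a^{-p}$, $\delta=\theta'-\theta$, $k_0=\lfloor p/2\rfloor+1$ and $E_s(y)=e^{sy-s^2/2}$. The Hermite polynomials are linearly independent on $[-1,1]$. We can therefore fix smooth functions $\chi_i$ supported there with $\mathbb E[\chi_i(\xi)\mathrm{He}_l(\xi)]=\mathbf 1\{i=l\}$ for $0\le i,l<k_0$. Set
$$\chi=\sum_{1\le i<k_0}a^i\chi_i,\qquad G=E_a-1-\chi .$$
Since $\mathbb E[E_a(\xi)\mathrm{He}_l(\xi)]=a^l$, the function $G$ is orthogonal to all polynomials of degree less than $k_0$. Also $\|\chi\|_\infty\lesssim a^{p/2}$.

Let $P^{\theta,a}$ have density $1+\theta\varepsilon G$ with respect to $\mathcal N(0,1)$, and define $P^{\theta',a}$ likewise. Take $a$ so large that $\theta'\varepsilon(1+\|\chi\|_\infty)\le1/2$. The law $P^{\theta,a}$ is then $\theta\varepsilon\,\mathcal N(a,1)$ plus a measure whose Gaussian density ratio tends uniformly to one. Together with orthogonality, this gives part 1.

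For part 2, $P^{\theta',a}$ gives $[3a/4,\infty)$ mass at least $\theta'\varepsilon-o(\varepsilon)$. The law $P^{\theta,a}$ gives $(a/4,\infty)$ mass at most $\theta\varepsilon+o(\varepsilon)$. Every coupling therefore moves mass $\delta\varepsilon-o(\varepsilon)$ by at least $a/2$.

**KL along the flow.** At time $t$, the density ratio is $\rho_\theta=1+\theta\varepsilon G_t$, where $G_t=E_s-1-\chi^{(t)}$, $s=ae^{-t/2}$, and $\chi^{(t)}$ is the OU evolution of $\chi$. We have $\rho_\theta\ge1/2$ and $\rho_{\theta'}\ge1/2+\theta'\varepsilon E_s$. In Gaussian $L^2$, the Hermite expansion gives
$$\|\chi^{(t)}\|^2\lesssim e^{-t}/\varepsilon,\qquad \|G_t\|^2\le2\sum_{l\ge k_0}\frac{s^{2l}}{l!}+2e^{-k_0t}\|\chi\|^2\lesssim s^{2k_0}e^{s^2}.$$
Let $K(t)=\mathrm{KL}(P_t^{\theta,a}\|P_t^{\theta',a})$. It is at most the chi-square divergence $\delta^2\varepsilon^2\mathbb E[G_t^2/\rho_{\theta'}]$. Using $G_t^2\le2E_s^2+2(1+\chi^{(t)})^2$ for the first bound, we obtain
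$$K(t)\lesssim\delta^2\big(\varepsilon/\theta'+\varepsilon^2+\varepsilon e^{-t}\big),\qquad K(t)\lesssim\delta^2\varepsilon^2s^{2k_0}e^{s^2}. \tag{8}$$

Define $t_*$ by $a^2e^{-t_*}=\frac12\log(1/\varepsilon)$. Then $t_*\asymp\log a$ and $\lambda_p(t_*)\lesssim1/\varepsilon$. For $t\le t_*$ we have $\lambda_p(t)\le\lambda_p(t_*)e^{-(t_*-t)/2}$, so the first bound in (8) gives
$$\int_0^{t_*}\lambda_pK\,dt\lesssim\delta^2/\theta'+o(1).$$
For $t\ge t_*$, use the second bound, the inequality $\lambda_p(t_*+u)\le\lambda_p(t_*)\lambda_p(u)$, and $k_0>p/2$:
$$\int_{t_*}^\infty\lambda_pK\,dt\lesssim\delta^2\varepsilon^{3/2}\lambda_p(t_*)(\log a)^{k_0}=o(1).$$

**From KL to risk.** The squared score error at time $t$ is
$$I(t)=\delta^2\varepsilon^2\,\mathbb E\frac{(G_t')^2}{\rho_\theta\rho_{\theta'}^2}\le8\delta^2\varepsilon^2e^{-k_0t}\|G'\|^2 .$$
This function is continuous. For fixed $a$, dominated convergence shows that the risks (1) tend to $\int_0^\infty\lambda_pI\,dt$ and $\int_0^\infty I\,dt$. De Bruijn's identity $K'=-I/2$ and the inequality $\lambda_p'\le p\lambda_p$ give
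$$\int_0^\infty I\,dt\le2K(0),\qquad\int_0^\infty\lambda_pI\,dt\le2K(0)+2p\int_0^\infty\lambda_pK\,dt .$$
Since $K(0)\to0$ by (8), part 3 follows. ∎

## B Proofs for Sharp Moment Recovery

Let $\mathbf P$ and $\mathbf Q$ denote the laws of a path from $\widetilde{\mathsf P}$ and $\mathsf Q$, respectively, together with an independent pilot from $\mathsf Q^{\otimes M}$. We apply rank clipping under both.

Let $H_j^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, where $\mu,\mu'$ are the two laws of $(Z_j,\dots,Z_J)$. Then $H_j^2\le\min\{K_j,2\}$ and $H_j\le H_0$. We repeatedly use
$$\int|f|\,d|\mu-\mu'|\le H_j\sqrt{2\mu f^2+2\mu'f^2},\qquad\mu'(A)\le2\mu(A)+2H_j^2. \tag{9}$$
These follow from the Cauchy–Schwarz and triangle inequalities, and they also hold for images of $\mu,\mu'$ under a common map. When $f$ or $A$ depends on the pilot, we apply (9) conditionally and average by Jensen's inequality.

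Put
$$\tau_j=r_j(1),\qquad\Lambda=\sum_{j=0}^J\tau_j^pH_j^2 .$$
Then $2\tau_j\le\tau_{j+1}\le3\tau_j$, and Proposition 1 gives $\Lambda\lesssim\mathcal E$.

### B.1 Rank Clipping and a Sparse Decomposition

**Lemma 1** (Effect of clipping). *Let $w_j=\max\{1,|\widehat\Delta_j|/\tau_j\}$ and $O=\sum_j|\Delta_j-\widehat\Delta_j|$.*

*(a) Under both $\mathbf P$ and $\mathbf Q$, $\Pr(w_j^2>1+y)\le e^{-(j+1)y}$ for all $y\ge0$.*

*(b) $\|O\|_{L^{4p}(\mathbf P)}\lesssim H_0^2+M^{-1/2}$.*

*Proof.* Let $z=(|\Delta_j|/2^{j+1}-\sqrt d)_+$. Under $\mathsf P$, each $\Delta_j$ with $j<J$ is centered Gaussian with covariance at most $4^{j+1}I$. Gaussian concentration and the two domination claims in Proposition 1 give, for every $j\le J$,
$$\mathbf P(z\ge y)\le4e^{-y^2/2}. \tag{10}$$

(a) Under $\mathbf Q$, exchangeability gives $\Pr(u_j\le u)\le u$. The claim follows from $w_j^2\le1+\log(1/u_j)/(j+1)$. Under $\mathbf P$, we use $|\widehat\Delta_j|\le|\Delta_j|$. The event $w_j^2>1+y$ then forces $z^2>16p(j+1)(1+y)$, and (10) applies.

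(b) Let $\mathrm{KS}_j$ be the Kolmogorov distance between the pilot's empirical law of $|\Delta_j|$ and its $\mathsf Q$-law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\mathrm{KS}_j\|_{4p}\lesssim M^{-1/2}$. By (9) and (10),
$$u_j\le8e^{-z^2/2}+\eta_j,\qquad\eta_j=2H_0^2+M^{-1}+\mathrm{KS}_j .$$
If $\Delta_j$ is clipped, then $z>4$ and $u_j>\exp\{j+1-z^2/(16p)\}$. For $z>4$, the term $8e^{-z^2/2}$ is at most half of this lower bound. Clipping therefore implies $1\le2\eta_j\exp\{z^2/(16p)-j-1\}$. Since the amount removed is at most $2^{j+1}z$,
$$|\Delta_j-\widehat\Delta_j|\le2(2/e)^{j+1}\,\eta_j\,z\,e^{z^2/(16p)}.$$
The variables $\eta_j$ and $z$ are independent, and $\mathbf P[z^{4p}e^{z^2/4}]\lesssim1$ by (10). Summing the $L^{4p}$ norms proves (b). ∎

At high noise, the increments are large on almost every path, although they nearly cancel. The next lemma replaces them by terms that are usually zero.

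**Lemma 2** (Sparse decomposition). *We can write $\widehat Y=\sum_{j=0}^J\zeta_j$, where $\zeta_j$ is a function of the pilot and $(Z_j,\dots,Z_J)$, and $|\zeta_j|\le5\tau_jw_j$. There are numbers $\pi_j\ge e^{-4pj}$ such that, under both laws,*
$$\Pr(\zeta_j\ne0)\le2(\pi_j+H_j^2),\qquad\sum_j\tau_j^s\pi_j\lesssim B_s\quad(1\le s\le4p). \tag{11}$$

*Proof.* Let $\widehat Z_j=\sum_{i\ge j}\widehat\Delta_i$. Put $S_0=\widehat Y$, $S_{J+1}=0$, and $S_j=\widehat Z_j\mathbf 1\{|\widehat Z_j|>\tau_j\}$ for $1\le j\le J$. Define $\zeta_j=S_j-S_{j+1}$. Then $|\zeta_j|\le|\widehat\Delta_j|+\tau_j+\tau_{j+1}\le5\tau_jw_j$.

Under $\mathbf P$, set
$$U=|Y_0|+O+\sum_{j=1}^J(|Z_j-Y_0|-\tau_j/2)_+,\qquad\pi_j=\mathbf P(U>\tau_j/2)+e^{-4pj}.$$
The $j$th summand in $U$ exceeds $2^jy$ with probability at most $4e^{-8p(j+1)}e^{-y^2/2}$. Its $L^{4p}$ norm is thus $\lesssim2^je^{-2j}$. With Lemma 1(b) and $\widetilde{\mathsf P}\le4\mathsf P$, this gives $\mathbf PU^s\lesssim B_s$. The second part of (11) follows because $\sum_j\tau_j^s\mathbf 1\{U>\tau_j/2\}\lesssim U^s$ and $\sum_j\tau_j^se^{-4pj}\lesssim d^{s/2}$.

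For $j\ge1$ we have $|\widehat Z_j|\le\tau_j/2+U$, so $\zeta_j\ne0$ implies $U>\tau_j/2$. Since $\pi_0\ge1$, it follows that $\mathbf P(\zeta_j\ne0)\le\pi_j$ for all $j$. Inequality (9) transfers this bound to $\mathbf Q$. ∎

We record three consequences. First, suppose $\Pr(w^2>1+y)\le4e^{-(j+1)y}$ for all $y\ge0$ and $\Pr(A)\lesssim\pi_j+H_j^2$. Splitting at $w^2=1+4p$ gives
$$\mathbb E[w^{4p};A]\lesssim\Pr(A)+e^{-4pj}\lesssim\pi_j+H_j^2. \tag{12}$$
Second, put $g_j=\max\{1,|\zeta_j|/\tau_j\}^2\,\mathbf 1\{\zeta_j\ne0\}$. By (12), under both laws,
$$\mathbb Eg_j^{2p}\lesssim\pi_j+H_j^2. \tag{13}$$
Third, for every index set $I$,
$$\sum_{j\in I}|\zeta_j|\le4\max_{j\in I}\tau_jg_j. \tag{14}$$
Indeed, if $a$ is the maximum, each nonzero term has $\tau_j\le a$ and $|\zeta_j|\le\sqrt{\tau_ja}$. These bounds sum geometrically to at most $4a$.

### B.2 Transport Upper Bound

The following is the finite form of the maximal coupling of Goldstein (1979).

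**Lemma 3** (Simultaneous maximal coupling). *Let $\mu,\mu'$ be two laws of a Euclidean vector $(\zeta_0,\dots,\zeta_J)$, and let $\mu_j,\mu_j'$ be their marginals on the coordinates $i\ge j$. There is a coupling such that, for every $j$, on the event $A_j$ that these coordinates do not all agree, they have the sub-probability laws $(\mu_j-\mu_j')_+$ and $(\mu_j'-\mu_j)_+$.*

*Proof.* Proceed through $j=0,\dots,J$. Project the still uncoupled parts of $\mu$ and $\mu'$ onto the coordinates $i\ge j$. Couple the common part of these projections identically, drawing the lower coordinates from their conditional laws.

All mass coupled through stage $j$ agrees in the coordinates $i\ge j$. The remaining projections therefore have difference $\mu_j-\mu_j'$. They are mutually singular, so they are its positive and negative parts, and they disagree under any later coupling. Couple the final remainders arbitrarily. ∎

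*Proof of Theorem 1.* Given the pilot, apply Lemma 3 to the laws of $(\zeta_j)$ under $\mathbf P$ and $\mathbf Q$. Primes denote the second copy. By (14),
$$|\widehat Y-\widehat Y'|^p\lesssim\sum_j\tau_j^p\,(g_j^p+g_j'^{\,p})\,\mathbf 1_{A_j}.$$
The conditional expectation of the $j$th term is $\tau_j^p\int g_j^p\,d|\mu_j-\mu_j'|$. Now (9), (13), Cauchy–Schwarz and (11) give
$$\mathbb E|\widehat Y-\widehat Y'|^p\lesssim\sum_j\tau_j^pH_j\sqrt{\pi_j+H_j^2}\lesssim\sqrt{B_p\Lambda}+\Lambda .$$

Under $\mathbf P$ we have $|\widehat Y-Y_0|\le O+|V_0-Y_0|$. By Lemma 1(b) and $H_0^{2p}\lesssim\Lambda$,
$$\mathbf P|\widehat Y-Y_0|^p\lesssim\Lambda+M^{-p/2}+(d\sigma_0^2)^{p/2}.$$

Finally, $\rho=d\widetilde{\mathsf P}/d\mathsf P$ satisfies $|\rho-1|\le3$ and $\mathbb E|\rho-1|\lesssim m_1/\sigma_N$. A maximal coupling of the two laws of $Y_0$ has cost $\lesssim\mathbb E[|Y_0|^p|\rho-1|]\lesssim\iota$. The triangle inequality for $W_p$ and $\Lambda\lesssim\mathcal E$ prove (5). ∎

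### B.3 Lower Bound and Critical Weight

*Proof of Theorem 2.* In Proposition 2, take $\theta'=B/2$ and $\theta'-\theta=c\sqrt{BL}$, where $c\le1/2$ depends only on $p$. Choose $c$ small and then $a$ large. Both laws then have $p$th moment at most $B$. On all late grids, the score $s^{\theta',a}$ has risk at most $L$ for both targets.

A procedure receives the same input in the two cases. By the triangle inequality, one of its two risks is at least $2^{-p}W_p^p(P^{\theta,a},P^{\theta',a})\gtrsim\sqrt{BL}$. ∎

*Proof of Theorem 3.* Part (a) follows from Theorem 1.

For (b), take $\theta=0$ and $\theta'=1$ in Proposition 2. For each $\eta>0$ there is $C_\eta$ with $\lambda\le C_\eta+\eta\lambda_p$. By part 3, we can choose $a_i\to\infty$ such that
$$\limsup_{\rm grid}\mathcal R_\lambda\big(s^{1,a_i};\mathcal N(0,I)\big)<1/i .$$
Suppose a procedure is consistent for every target $P^{1,a_i}$ when given its exact score, since otherwise we are done. For each $i$, choose a grid later than the one chosen for $i-1$ on which two things hold. The displayed risk is below $1/i$, and the output on input $s^{1,a_i}$ is within $1/4$ of the $p$th moment of $P^{1,a_i}$ with probability at least $1/2$.

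Supply $s^{1,a_i}$ on the $i$th chosen grid and the exact Gaussian score on all other grids. For the target $\mathcal N(0,I)$, the risk tends to zero. By part 1, the output exceeds $\mathbb E|\xi|^p+1/2$ with probability at least $1/2$ on infinitely many grids. Thus the procedure is inconsistent.

Convergence in $W_p$ would imply convergence of the $p$th moment, so it fails as well. For $p=2$ the laws are centered, which gives the statement about the variance. ∎

### B.4 Adaptive Variance Bound

*Proof of Theorem 4.* Write $B=B_q\ge1$, and suppose first that $\sigma_N\ge15m_1$. Take two independent paths with a common pilot, and set $F=(\widehat Y-\widehat Y')^2/2$. Let $v_P$ and $v_Q$ be its means given the pilot, when both paths follow $\widetilde{\mathsf P}$ or both follow $\mathsf Q$. Passing to pairs at most doubles each $H_j^2$.

**Step 1: the KL branch and Monte Carlo error.** As in Anonymous (2027), we truncate $F$, but here the level $R$ appears only in the proof. Let
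$$F_R=\min\{F,R^2\},\qquad\psi(y)=\min\{y^2,R^{2-q}y^q\}.$$
Then $F-F_R\le\psi(\sqrt F)$ and $F_R^2\le R^2\psi(\sqrt F)$. The function $\psi$ is increasing, and $\psi(ay)\le a^4\psi(y)$ for $a\ge1$. By (14), (13) and (11), under both laws,
$$\mathbb E\psi(\sqrt F)\lesssim\sum_j\psi(\tau_j)(\pi_j+H_j^2)\lesssim\Psi:=BR^{2-q}+\Lambda .$$
Inequality (9) now gives $\mathbb E|v_Q-v_P|\lesssim\Psi+RH_0\sqrt\Psi\lesssim\Psi+R^2H_0^2$.

Given the pilot, $\widehat v+\sigma_0^2$ is the U-statistic with kernel $F$. An order-two U-statistic has variance at most $2/M$ times that of its kernel (Hoeffding, 1948). Applying this to $F_R$ gives $\mathbb E|\widehat v+\sigma_0^2-v_Q|\lesssim\Psi+R^2/M$. Optimizing $R$ separately in the two bounds yields
$$\mathbb E|v_Q-v_P|\lesssim\Lambda+B^{2/q}H_0^{2\gamma},\qquad\mathbb E|\widehat v+\sigma_0^2-v_Q|\lesssim\Lambda+B^{2/q}M^{-\gamma}. \tag{15}$$

**Step 2: the square-root branch.** Expand $F=\frac12\sum_{i,j}F_{ij}$, where $F_{ij}=(\zeta_i-\zeta_i')(\zeta_j-\zeta_j')$. Fix $i\le j$. Let $w$ be the largest value of $w_j$ and $w_i\sqrt{(i+1)/(j+1)}$ over the two paths. Lemma 1(a) gives $\Pr(w^2>1+y)\le4e^{-(j+1)y}$. Since $\tau_j\asymp2^j\sqrt{j+1}$ when $d=1$,
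$$|F_{ij}|\lesssim2^{i-j}\tau_j^2w^2\,\mathbf 1\{\zeta_j\ne0\text{ or }\zeta_j'\ne0\}.$$
By (12), $\mathbb E|F_{ij}|^s\lesssim(2^{i-j}\tau_j^2)^s(\pi_j+H_j^2)$ for $s=1,2$, under both laws.

The variable $F_{ij}$ depends only on the pilot and the checkpoints from $i$ upward. Use its first moment when $H_j^2\ge\pi_j$, and use (9) at level $i$ otherwise. This gives
$$\mathbb E|v_Q-v_P|\lesssim\Lambda+\sum_j2^{-j}\tau_j^2\sqrt{\pi_j}\sum_{i\le j}2^iH_i .$$
Here $\sum_{i\le j}2^iH_i\le\sqrt{(j+1)\Lambda}$ and $\pi_j\lesssim B\tau_j^{-q}$. The series $\sum_j2^{-j}\tau_j^{2-q/2}\sqrt{j+1}$ converges because $q>2$. Hence
$$\mathbb E|v_Q-v_P|\lesssim\Lambda+\sqrt{B\Lambda}. \tag{16}$$

**Step 3: return to the target.** Since $|\widehat Y-V_0|\le O$, Lemma 1(b) gives
$$\mathbb E|v_P-\operatorname{Var}_{\widetilde{\mathsf P}}V_0|\lesssim B^{1/q}(H_0^2+M^{-1/2}).$$
This is absorbed in both branches, because $H_0^2\lesssim\min\{H_0^{2\gamma},\sqrt\Lambda\}$ and $\gamma\le1/2$. Next, $\operatorname{Var}_{\mathsf P}V_0=v_0+\sigma_0^2$. Hölder's inequality, with the density $\rho$ of Appendix B.2, gives
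$$|\operatorname{Var}_{\widetilde{\mathsf P}}V_0-\operatorname{Var}_{\mathsf P}V_0|\lesssim B^{2/q}(m_1/\sigma_N)^\gamma\le B\sigma_N^{-\gamma}.$$
Finally, $b\lesssim B\sigma_N^{-q}$, $\lambda_2(T)\lesssim J\sigma_N^2$ and $q-2>2\gamma$. Proposition 1 therefore gives
$$H_0^2\lesssim\kappa+B\sigma_N^{-q},\qquad\Lambda\lesssim L+B\sigma_N^{-2\gamma}.$$
Substitution into (15) and (16) proves (6).

**Step 4: the remaining case and averaging.** If $\sigma_N<15m_1$, then $\sigma_N^q\lesssim B$. The $\mathbf Q$ part of Lemma 1(a) does not use the reference law, and it gives $\mathbf Q\widehat Y^2\lesssim J\sigma_N^2$. Since $q-\gamma>2$,
$$\mathbb E|\widehat v-v_0|\lesssim J\sigma_N^2+B^{2/q}\lesssim B\sigma_N^{-\gamma}.$$
Thus (6) holds at every covariate with $B<\infty$. Its right side is concave in $(B,\kappa,L)$, so Jensen's inequality gives the averaged bound. ∎

## C Empirical Minimization of the Critical Risk

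Fix an octave $j$, with empirical minimizer $\widehat f$. Define
$$e_f(x)=\frac1\nu\sum_{k\in I_j}\mathbb E[(f_k-D_k)^2(V_k,x)\mid X=x],\qquad a_j=\min_{f\in\mathcal F_j}\mathbb Ee_f(X).$$

**Lemma 4** (Risk in one octave). *For every $u>0$,*
$$\mathbb Ee_{\widehat f}(X)\lesssim a_j+4^j\ell\varepsilon_n,\qquad\mathbb E\min\{e_{\widehat f}(X),u\}\lesssim a_j+u\varepsilon_n+\ell^2B^{2/q}\varepsilon_n^\gamma .$$

The estimation terms in the second bound do not grow with the noise level.

*Proof.* Let $f_k^\circ(v,x)$ be the projection of $D_k(v,x)$ onto $[v-\sigma_k\sqrt\ell,\,v+\sigma_k\sqrt\ell]$. Since $D_k-V_k=-\sigma_k\mathbb E[\xi\mid V_k,X]$, Jensen's inequality gives
$$e_{f^\circ}(x)\le\sigma_N^2\,\mathbb E(|\xi|-\sqrt\ell)_+^2\lesssim1/n .$$
Put $\Xi_f=\mathcal L_f-\mathcal L_{f^\circ}$, and let $\mathbb P_n$ denote the empirical mean. Then $\mathbb E[\Xi_f\mid X]=e_f-e_{f^\circ}$ and $\mathbb E\,\mathbb P_n\Xi_{\widehat f}\le a_j$. By Cauchy–Schwarz,
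$$\Xi_f^2\le2(\mathcal L_f+\mathcal L_{f^\circ})\,\delta_f,\qquad\delta_f(x,y)=\frac1\nu\sum_{k\in I_j}\mathbb E_\xi(f_k-f_k^\circ)^2(y+\sigma_k\xi,x). \tag{17}$$
Projection is a contraction that fixes $f$, so $\mathbb E[\delta_f\mid X]\le e_f$.

We use a standard consequence of Bernstein's inequality and a union bound. If $|\Theta_f|\lesssim u$ and $\mathbb E\Theta_f^2\lesssim u\mu_f$ for all $f\in\mathcal F_j$, then
$$\mathbb E\max_f\{\mathbb E\Theta_f-\mathbb P_n\Theta_f-\mu_f/2\}\lesssim u\varepsilon_n. \tag{18}$$
The loss at level $k$ is at most $4\ell\sigma_k^2$. Taking $\Theta_f=\Xi_f$, $u=4^j\ell$ and $\mu_f=\mathbb Ee_f$ proves the first bound.

For the second, we claim that every $f\in\mathcal F_j\cup\{f^\circ\}$ satisfies
$$\mathcal L_f(x,y)\lesssim\mathcal L_f(x,y')+\ell^2(y-y')^2+1. \tag{19}$$
If $\sigma_k\le\sqrt\ell\,|y-y'|$, the loss at level $k$ is at most $4\ell^2(y-y')^2$. Otherwise, the density of $\mathcal N(y,\sigma_k^2)$ is at most $e^2$ times that of $\mathcal N(y',\sigma_k^2)$ on $\{|v-y|\le\sigma_k\sqrt\ell\}$. The complement contributes at most $4\sigma_N^2\mathbb E[\xi^2;|\xi|>\sqrt\ell]\lesssim1$. Averaging over $k$ proves (19).

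Let $S=\ell^2(1+Y^2+\mathbb E[Y^2\mid X])$, so that $\mathbb ES^{q/2}\lesssim\ell^qB$. Note that $e_f\le\mathbb E[\mathcal L_f\mid X]\le e_f+\mathbb E[Y^2\mid X]$. Integrating either response argument of (19) against the conditional law gives
$$\mathcal L_f\lesssim e_f+S,\qquad e_f\lesssim\mathcal L_f+S,\qquad\mathcal L_{f^\circ}\lesssim S. \tag{20}$$
There is therefore a constant $C_1\ge1$ such that $e_f>C_1u$ and $S\le u$ together imply $\Xi_f\ge u$. Define
$$\Theta_f=\mathbf 1\{S\le u\}\big(\Xi_f\mathbf 1\{e_f\le C_1u\}+u\,\mathbf 1\{e_f>C_1u\}\big),\qquad\mu_f=\mathbb E\min\{e_f,u\}.$$
By (17) and (20), $|\Theta_f|\lesssim u$ and $\mathbb E\Theta_f^2\lesssim u\mu_f$. Also $\Xi_f\ge-CS$ everywhere, and $\Xi_f\lesssim S$ on $\{e_f\le C_1u,\ S>u\}$. Hence
$$\Theta_f\le\Xi_f+CS\,\mathbf 1\{S>u\},\qquad\mathbb E\Theta_f\ge\mu_f-C/n-C\,\mathbb E[S;S>u].$$
Now (18) gives
$$\mathbb E\mu_{\widehat f}\lesssim a_j+n^{-1}+u\varepsilon_n+\ell^qBu^{1-q/2}.$$
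Apply this with $\max\{u,\ell^2(B/\varepsilon_n)^{2/q}\}$ in place of $u$. ∎

*Proof of Corollary 1.* Let $\widehat e_j$ be the fitted error in octave $j$. By (1), at each covariate,
$$\mathcal R_1\asymp\sum_{j=1}^J4^{-j}\widehat e_j,\qquad\mathcal R_{\lambda_2}\asymp\sum_{j=1}^Jj\,\widehat e_j .$$
Likewise $\mathcal R_1^*\asymp\sum_j4^{-j}a_j$ and $\mathcal R_{\lambda_2}^*\asymp\sum_jja_j$. With $u=\varepsilon_n^{-2/q}$, Lemma 4 gives
$$\mathbb E\mathcal R_1\lesssim\mathcal R_1^*+J\ell\varepsilon_n,\qquad\mathbb E\min\{\mathcal R_{\lambda_2},u\}\lesssim\mathcal R^*_{\lambda_2}+J^2\ell^2B^{2/q}\varepsilon_n^\gamma .$$
Apply the first branch of (6) conditionally on the training data and $X$, and cap the bound at $u$. Then average, using Hölder's inequality for the term $B_q^{2/q}\kappa^\gamma$. The numerical terms are $\lesssim BJn^{-\gamma}$. Since $J\asymp\ell\asymp\log n$ and $\varepsilon_n\ge1/n$, the claim follows. ∎
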